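\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\check p}
\newcommand{\gm}{g_{\max}}

\title{Random Walk on a Tree: a Short Regret Analysis by Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Random Walk on a Tree policy of Vakili, Salgia and Zhao minimizes a convex function on $[0,1]$ from noisy gradients. A short proof of its regret theorem for sub-Gaussian noise is given, for the unmodified policy and with the original constants. Each move of the walk shrinks a potential by a factor of $2/3$ in expectation, and the mean length of each sequential test is bounded by a single martingale inequality. The regret is then controlled by a geometric series. The argument also improves two of the three regret orders: to $O(\sqrt{T\log\log T})$ for convex functions, and to $O(1)$ when the gradient is bounded away from zero. Heavy-tailed noise is treated by the same method.
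\end{abstract}

\section{Introduction}

\subsection{Stochastic Convex Optimization on a Tree}

A learner who queries an unknown convex function $f$ sees a noisy gradient at each query point and pays the excess of $f$ over its minimum. The expected total payment over $T$ queries is the regret. Random Walk on a Tree (RWT)~\cite{VSZ} keeps the regret small by bisection with backtracking, where each gradient sign is decided by a sequential test. The main theorem of~\cite{VSZ}, its Theorem~1, shows that this one policy adapts to three classes of functions under sub-Gaussian noise. Its Theorem~2 is a counterpart for heavy tails.

\subsection{The Existing Analysis}

The proof in~\cite{VSZ}, the only one known to us, locates the walk with high probability by Hoeffding's inequality. It bounds the length of a test by solving an iterated-logarithm inequality and summing tail probabilities. To combine the two, it splits the horizon at a random time. The early regret is bounded through a constrained maximization over all gradients and test lengths, followed by an inversion of the bound on the test length.

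\subsection{An Analysis by Contraction}

We start from the observation that the tests are more accurate than their nominal level. For every admissible confidence parameter they err with probability at most $1/27$, so a move is wrong with probability at most $1/9$. A potential that is halved by a correct move and at most doubled by a wrong one therefore contracts in expectation:
\[
\tfrac89\cdot\tfrac12+\tfrac19\cdot2=\tfrac23 .
\]
It follows that the distances to the minimizer of \emph{all points ever tested} have expected sum at most $9/2$. We can then afford to grant every test the whole horizon $T$ and add up the costs.

The tests no longer compete for a common budget, which removes both the random splitting time and the constrained maximization. No tail bound is needed for the walk or for the length of a test. The main theorem is proved in Appendices A, B and D; the other two appendices concern only heavy tails. Table~\ref{tab} compares the resulting orders.

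\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
 & convex & strongly convex & non-differentiable at $x^*$\\
\hline
\cite{VSZ} & $\sqrt{T\log T\log\log T}$ & $\log T\log\log T$ & $\log T$\\
\hline
Theorem~\ref{thm:sg} & $\sqrt{T\log\log T}$ & $\log T\log\log T$ & $1$\\
\hline
\end{tabular}
\caption{Regret orders for the same policy under sub-Gaussian noise.}\label{tab}
\end{table}

\subsection{Other Related Work}

The individual tools are classical. Feige, Raghavan, Peleg and Upfal~\cite{FRPU} analyze noisy search with backtracking through the tree distance to the target, and our potential is an exponential form of that distance. We bound the test error with the geometric blocks of Darling and Robbins~\cite{DR}. This step follows~\cite{VSZ}, except that we do not add the first four terms back into the series. Bounding a mean stopping time by Wald's identities and Jensen's inequality is a standard device of sequential analysis~\cite{Robbins,Chen}. The bias and variance estimates for truncated samples are those of~\cite{BCL}.

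Bisection with sequential tests is also studied in~\cite{FHW,YBR}, for other algorithms and with estimation error as the criterion. Our bounded regret has precedents in related models. Probabilistic bisection converges exponentially when the signal does not vanish~\cite[Proposition~1]{FHW}, and search with noisy comparisons admits bounded expected cumulative error~\cite[Corollary~7]{Sakaue}. A coordinate-wise extension of RWT is given in~\cite{SZV}.

\section{Problem Formulation}

Let $f$ be convex on $[0,1]$, with a minimizer $x^*$ and a subgradient $g(x)$ at every $x$. A query at $x_t$ returns $G(x_t,\xi_t)$, where the $\xi_t$ are i.i.d.\ and $\E[G(x,\xi)]=g(x)$. With $\ell(x)=f(x)-f(x^*)$, the regret is
\[
R(T)=\E\sum_{t=1}^T\ell(x_t).
\]
Let $\Delta(x)\le1$ be the distance from $x$ to the set of minimizers, and let $\gm=\max_x|g(x)|$.\footnote{The absolute value is missing in~\cite{VSZ}. It is needed, as $f(x)=-x$ shows.} Logarithms are natural.

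\subsection{Function Characteristics}

Convexity gives
\begin{equation}\label{eq:cvx}
\ell(x)\le|g(x)|\,\Delta(x)\le\gm .
\end{equation}
The function is \emph{$\alpha$-strongly convex} if $f(y)\ge f(x)+g(x)(y-x)+\frac\alpha2(y-x)^2$ for all $x,y$. Minimizing the right side over $y$, and adding the inequalities for the two endpoints, we get respectively
\begin{equation}\label{eq:sc}
\ell(x)\le\frac{g(x)^2}{2\alpha},\qquad \alpha\le g(1)-g(0)\le2\gm .
\end{equation}
As in~\cite{VSZ}, the \emph{non-differentiable} case means that $|g(x)|\ge\delta>0$ for all $x\ne x^*$.

\subsection{Noise Characteristics}

The noise is \emph{sub-Gaussian} if $\E e^{\eta(G(x,\xi)-g(x))}\le e^{\eta^2\sigma^2/2}$ for all $x$ and all real $\eta$. Its variance is then at most $\sigma^2$. In the \emph{heavy-tailed} case we assume only that $\E|G(x,\xi)|^b\le u$ for all $x$, where $1<b\le2$. This contains the range $1<b<2$ treated in~\cite[Appendix~C]{VSZ}. We write $q=b/(b-1)\ge2$.

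We use Doob's two maximal inequalities. If $Y_s$ are the partial sums of independent, centered, square-integrable variables, $\eta>0$, and $\nu$ is a bounded stopping time, then
\begin{align}
\Pr\Big[\max_{s\le n}Y_s\ge a\Big]&\le e^{-\eta a}\,\E e^{\eta Y_n},\label{eq:doob1}\\
\E\max_{s\le\nu}Y_s^2&\le4\,\E Y_\nu^2=4\,\E\sum_{t\le\nu}\operatorname{Var}(Y_t-Y_{t-1}).\label{eq:doob2}
\end{align}

\section{Random Walk on a Tree}

We recall the policy of~\cite{VSZ}. Its parameter is any $\bp\in(0,1-2^{-1/3})$. Put
\[
\kappa=\frac6{\sqrt{\bp}}>13,\qquad L(s)=\log(\kappa\log s),\qquad c(s)=\sqrt{5\sigma^2sL(s)} .
\]
On $[e,\infty)$ we have $L>2$. There $c$ is increasing and concave, being the geometric mean of two positive, increasing, concave functions.

\subsection{The Biased Random Walk on the Tree}

The nodes are the closed dyadic subintervals of $[0,1]$, and the children of a node are its two halves. The walk starts at the root $[0,1]$, which is its own parent. In each step it tests the left endpoint, the midpoint and the right endpoint of its node, using fresh samples. The outputs $(-1,1,1)$ send it to the left child and $(-1,-1,1)$ to the right child. Any other outputs send it to the parent. The points $0$ and $1$ return $-1$ and $1$ without sampling.

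\subsection{The Local Sequential Test}

A test at $x\in(0,1)$ draws samples $G_1,G_2,\dots$ of the gradient at $x$. As in the analysis of~\cite{VSZ}, it draws at least three.

\subsubsection{Sub-Gaussian Distributions}

The test stops at the first $s\ge3$ with $|G_1+\dots+G_s|>c(s)$ and returns the sign of the sum.

\subsubsection{Heavy-Tailed Distributions}

The samples are truncated to $Z_t=G_t\mathbf 1\{|G_t|\le B_t\}$, where
\[
B_t=B_0\big(t/\lambda(t)\big)^{1/b},\qquad\lambda(t)=10^b\bar L(t),\qquad\bar L(t)=L\big(\max\{t,e^2\}^{2/b}\big).
\]
The first two terms in the definition of $B_0$ in~\cite{VSZ} give
\begin{equation}\label{eq:B0}
B_0^b\ge\frac{15\cdot2^{1+2/b}}{3-\sqrt2}\,u\lambda(1)^{1-2/b}\ge36\,u\lambda(1)^{1-2/b},\qquad
B_0^b\ge\frac{4\sqrt2\log2}{\sqrt{\log\log3}}\,u\ge\frac{25}2u ,
\end{equation}
and we need nothing else about it. Set $\sigma^2=B_0^2/10$ in the definition of $c$, and let $\beta_s=\sum_{t\le s}uB_t^{1-b}$. The test stops at the first $s\ge3$ with $|Z_1+\dots+Z_s|>c(s^{2/b})+\beta_s$ and returns the sign of the sum.

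\section{Regret Analysis}

Let the policy run forever. For $n\ge0$, let $X_n$ be the set of three test points of step $n$, that is, of the node reached after $n$ moves. Put $X_n=\emptyset$ if an earlier test never stops. Fix $T\ge3$. If $\tau(x)$ is the length of a test at $x$, let
\[
m(x)=\E\min\{\tau(x),T\},\qquad m(0)=m(1)=0 .
\]
A test uses fresh samples and accounts for at most $\min\{\tau(x),T\}$ of the first $T$ queries. Hence, for every function $\varphi\ge0$,
\begin{equation}\label{eq:step}
\E\sum_{t\le T\text{ in step }n}\varphi(x_t)\ \le\ \E\sum_{x\in X_n}\varphi(x)\,m(x).
\end{equation}
Lemma~\ref{lem:walk} controls the sets $X_n$, and Lemmas~\ref{lem:sg} and~\ref{lem:ht} control $m$.

\subsection{The Geometric Convergence Rate of the Random Walk}

Label $x\in(0,1)$ by $-1$ if $g(x)<0$ and by $1$ otherwise. Label $0$ by $-1$ and $1$ by $1$. A test \emph{errs} if it stops and returns the opposite of the label.

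\begin{lemma}\label{lem:walk}
If the test at each point errs with probability at most $1/27$, then for every integer $k\ge0$,
\[
\E\sum_{n\ge k}\sum_{x\in X_n}\Delta(x)\le\frac92\Big(\frac23\Big)^k .
\]
\end{lemma}
\emph{Proof:} See Appendix A.

\subsection{The Sample Complexity of the Local Sequential Test}

\subsubsection{Sub-Gaussian Distributions}

\begin{lemma}\label{lem:sg}
The test at $x\in(0,1)$ errs with probability at most $1/27$. Its truncated mean length $m=m(x)\in[3,T]$ satisfies
\[
|g(x)|\,(m-3)\le4\sigma\sqrt{mL(m)},\qquad g(x)^2(m-6)\le16\sigma^2L(m).
\]
\end{lemma}
\emph{Proof:} See Appendix B.

\subsubsection{Heavy-Tailed Distributions}

Put $\kappa_b=3\kappa/(b-1)$ and $\Lambda_b(z)=\log(\kappa_b\log(\kappa_bz))$. With $z_b=8B_0^2/\delta^2$, let
\[
D=\big(8B_0^2\bar L(T)+6\gm^2\big)^{1/2},\qquad N=\big(z_b\Lambda_b(z_b)\big)^{q/2}.
\]

\begin{lemma}\label{lem:ht}
The test at $x\in(0,1)$ errs with probability at most $1/27$, and $|g(x)|^qm(x)\le D^q$. If $|g(x)|\ge\delta$, then $N\ge e^q$ and $m(x)\le2q(N+3)$.
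\end{lemma}
\emph{Proof:} See Appendix C.

\subsection{The Cumulative Regret}

\subsubsection{Sub-Gaussian Distributions}

Put
\[
\Lambda(z)=L(\kappa^2z^2)=\log\Big(\frac{12}{\sqrt{\bp}}\log\frac{6z}{\sqrt{\bp}}\Big).
\]
We read $\Lambda$ and $\Lambda_b$ as $0$ where their formulas are negative or undefined. Some convention is needed in~\cite{VSZ} as well, since these formulas tend to $-\infty$ at the edge of their domains.

\begin{theorem}\label{thm:sg}
Under sub-Gaussian noise, the following bounds hold for $T\ge5$.
\begin{itemize}
\item For convex functions, $R(T)\le18\sigma\sqrt{TL(T)}+14\gm$.
\item For $\alpha$-strongly convex functions, $R(T)\le144\sigma^2\alpha^{-1}L(T)\log T+28\gm$.
\item In the non-differentiable case, $R(T)\le\gm\big(2z\Lambda(z)+45\big)$, where $z=40\sigma^2/\delta^2$.
\end{itemize}
\end{theorem}

The bounds of~\cite{VSZ} involve the bias $p$ of the walk. They hold whatever its value.

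\begin{corollary}[Theorem 1 of~\cite{VSZ}]\label{cor:sg}
Let $T\ge2$ and $p\in(\frac12,1]$. Put $M=9\log T/(2p-1)^2$ and $r_T=\gm(\log T+4)$. In the three cases, respectively,
\begin{align*}
R(T)&\le\sqrt{40\sigma^2MT\,\Lambda(T/M)}+\gm\sqrt{2MT}+r_T,\\
R(T)&\le\frac M{2\alpha}\big(40\sigma^2\Lambda(T/M)+2\gm^2\big)+r_T,\\
R(T)&\le\gm M\big(z\Lambda(z)+2\big)+r_T .
\end{align*}
\end{corollary}
\emph{Proof of Theorem~\ref{thm:sg} and Corollary~\ref{cor:sg}:} See Appendix D.

\subsubsection{Heavy-Tailed Distributions}

\begin{theorem}\label{thm:ht}
Under heavy-tailed noise, the following bounds hold for $T\ge3$.
\begin{itemize}
\item For convex functions, $R(T)\le(9/2)^{1/q}D\,T^{1/b}$.
\item For $\alpha$-strongly convex functions, $R(T)\le\frac{D^2}{2\alpha}(9\log T)^{2/q}\,T^{(2-b)/b}+7\gm$.
\item In the non-differentiable case, $R(T)\le9q\gm(N+3)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:ht}
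Let $T,M,r_T$ be as in Corollary~\ref{cor:sg}, let $\gamma\ge1$, and put $y=(T/(9\gamma\log T))^{2/q}$. In the three cases, respectively,
\begin{align*}
R(T)&\le(\gamma M)^{1/q}\,T^{1/b}\big(B_0\sqrt{8\Lambda_b(y)}+8\gm\big)+r_T,\\
R(T)&\le\frac4\alpha(\gamma M)^{2/q}\,T^{(2-b)/b}\big(B_0^2\Lambda_b(y)+\gm^2\big)+r_T,\\
R(T)&\le\gm\gamma M(N+8)+r_T .
\end{align*}
\end{corollary}
\emph{Proof of Theorem~\ref{thm:ht} and Corollary~\ref{cor:ht}:} See Appendix E.

With $\gamma$ equal to the constant $\gamma_b>1$ of~\cite{VSZ}, this is Theorem~2 of that paper, with one correction. Our $N$ is the expression in its Lemma~3. The third bound of its theorem instead prints $2$ and $36$ for the constants $8$ and $144$ of that lemma, and applies the exponent $q/2$ only to the logarithm. That version is false for $b<2$. Take $u=1$ and exact gradients of $\delta|x-\frac13|$. The first test lasts at least $T=\lfloor(B_0/\delta)^q\rfloor$ queries, so the regret has order $\delta^{1-q}$ as $\delta\to0$, whereas the printed bound has order $\delta^{-1}$ up to logarithms.

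\section{Conclusion}

The tests of RWT are accurate enough to make the walk contract in expectation, so its regret can be summed one test at a time. This proves the known guarantees and shows that the powers of $\log T$ in the convex and non-differentiable cases came from the analysis.

\section*{Appendix A}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
The labels are nondecreasing in $x$. Call a node \emph{good} if its endpoints have different labels. The good nodes form an infinite path from the root, and by convexity each contains a minimizer. For a node of depth $l$ whose deepest good ancestor, possibly itself, has depth $j$, put
\[
\Phi=2^{\,l-2j}.
\]
The values of $\Delta$ at its three test points sum to at most $\frac32\Phi$. Indeed, a good node has length $\Phi$, so its endpoints contribute at most $\Phi$ together and its midpoint at most $\Phi/2$. For any other node, each point contributes at most $2^{-j}\le\Phi/2$.

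If no test errs, the walk moves from a good node to its good child, and from any other node to its parent. Both moves halve $\Phi$. No move more than doubles it. Let $\Phi_n$ be its value after $n$ moves, or $0$ if $X_n=\emptyset$. Given the past, a step contains an error with probability at most $1/9$, so
\[
\E\Phi_{n+1}\le\big(\tfrac89\cdot\tfrac12+\tfrac19\cdot2\big)\E\Phi_n=\tfrac23\,\E\Phi_n .
\]
Since $\Phi_0=1$, the sum in the lemma is at most $\frac32\sum_{n\ge k}(\frac23)^n=\frac92(\frac23)^k$.
\end{proof}

\section*{Appendix B}

\begin{proof}[Proof of Lemma~\ref{lem:sg}]
Let $\mu=g(x)$ and $Y_s=\sum_{t\le s}(G_t-\mu)$.

\emph{Error probability.} If $\mu<0$, an error requires $Y_s>c(s)$ for some $s\ge3$. If $\mu\ge0$, it requires the same of $-Y_s$. Cover the times $s\ge3$ by the blocks $[e^{k/5},e^{(k+1)/5})$, $k\ge5$. Apply~\eqref{eq:doob1} with $n$ the last time in a block, $a=c(e^{k/5})$ and $\eta=a/(\sigma^2n)$. Since $n\le\frac54e^{k/5}$, a crossing in this block has probability at most
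\[
e^{-a^2/(2\sigma^2n)}\le e^{-2L(e^{k/5})}=\frac{25}{\kappa^2k^2}.
\]
As $\sum_{k\ge5}k^{-2}\le\frac14$ and $\kappa>13$, the total is below $25/676<1/27$.

\emph{Length.} Let $\nu=\min\{\tau(x),T\}\ge3$. Either $\nu=3$, or the test declined to stop at time $\nu-1$, in which case $|\mu(\nu-1)+Y_{\nu-1}|\le c(\nu-1)$. In both cases
\[
|\mu|(\nu-3)\le c(\nu)+\max_{s\le\nu}|Y_s| .
\]
Take expectations. By concavity of $c$, inequality~\eqref{eq:doob2} and $L>2$,
\[
|\mu|(m-3)\le c(m)+2\sigma\sqrt m\le4\sigma\sqrt{mL(m)} .
\]
For the second bound, square this and use $(m-3)^2\ge m(m-6)$.
\end{proof}

\section*{Appendix C}

\begin{proof}[Proof of Lemma~\ref{lem:ht}]
Let $\mu=g(x)$, $Y_s=\sum_{t\le s}(Z_t-\E Z_t)$ and $h(s)=B_0s^{1/b}\sqrt{8\bar L(s)}$. The functions $\lambda(t)$, $t/\lambda(t)$ and $h(t)$ are nondecreasing. The moment assumption gives $\E Z_t^2\le uB_t^{2-b}$ and $|\E Z_t-\mu|\le uB_t^{1-b}$. By the first bound in~\eqref{eq:B0},
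\begin{equation}\label{eq:var}
\sum_{t\le s}\E Z_t^2\le B_0^2s^{2/b}/36\le\big(h(s)/24\big)^2 .
\end{equation}
The geometric mean of the two bounds in~\eqref{eq:B0} gives $B_0^b\ge15\sqrt2\,u\lambda(s)^{1/2-1/b}$. With $\sum_{t\le s}t^{1/b-1}\le bs^{1/b}$, this yields
\begin{equation}\label{eq:bias}
\Big|\sum_{t\le s}\E Z_t-s\mu\Big|\le\beta_s\le uB_0^{1-b}\lambda(s)^{1-1/b}\,bs^{1/b}\le\frac{bB_0s^{1/b}\sqrt{\lambda(s)}}{15\sqrt2}\le\frac{h(s)}3 .
\end{equation}

\emph{Error probability.} By the first inequality in~\eqref{eq:bias}, an error requires $Y_s$ (or $-Y_s$, if $\mu\ge0$) to exceed $c(s^{2/b})$ for some $s\ge3$. Use the blocks $s^{2/b}\in[e^{k/5},e^{(k+1)/5})$, $k\ge5$. Let $n$ be the last time in a block, and put $v=n^{2/b}$, $a=c(e^{k/5})$ and $\eta=a/(\sigma^2v)$. Then $\eta B_n\le1$, because
\[
\eta\le\sqrt{50L(v)/v}\,/B_0,\qquad B_n\le B_0\sqrt{v/L(v)}\,/10 .
\]
The inequality $e^r\le1+r+r^2$ for $|r|\le1$, together with~\eqref{eq:var}, gives $\E e^{\pm\eta Y_n}\le e^{\eta^2B_0^2v/36}\le e^{\eta^2\sigma^2v/2}$. By~\eqref{eq:doob1} the block contributes at most $e^{-a^2/(2\sigma^2v)}\le25/(\kappa k)^2$, and the total is again below $1/27$.

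\emph{Length.} We may assume $\mu\ne0$. Let $\nu=\min\{\tau(x),T\}$ and $w=\|\nu\|_2=(\E\nu^2)^{1/2}\ge m(x)$. We have $c(s^{2/b})+2\beta_s\le(\frac14+\frac23)h(s)$, so looking at time $\nu-1$ as in Appendix B gives
\[
|\mu|\nu\le3|\mu|+\tfrac{11}{12}h(\nu)+\max_{s\le\nu}|Y_s| .
\]
Taking $L^2$ norms and using~\eqref{eq:doob2} and~\eqref{eq:var},
\begin{equation}\label{eq:self}
w\le3+\|h(\nu)\|_2/|\mu| .
\end{equation}
Put $K=B_0\sqrt{8\bar L(T)}$. The inequalities of Jensen and Young give
\[
\|h(\nu)\|_2/|\mu|\le(K/|\mu|)\,w^{1/b}\le(K/|\mu|)^q/q+w/b .
\]
Hence $|\mu|^qw\le K^q+3q\gm^q\le D^q$, where we used $3q\le6^{q/2}$ and $q\ge2$.

Now let $|\mu|\ge\delta$. Then $\delta\le u^{1/b}\le B_0$, so $z_b\ge8$ and $N\ge e^q$. Since $z_b\Lambda_b(z_b)\le(\kappa_bz_b)^3$, we have $\bar L(N)\le\Lambda_b(z_b)$, that is, $h(N)\le\delta N$. For $s\ge N$,
\[
\frac{sh'(s)}{h(s)}=\frac1b+\frac1{2\bar L(s)\log s}\le1-\frac1{2q}.
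\]
On this range, therefore, $h(s)\le\delta s$ and $h'(s)\le\delta(1-\frac1{2q})$. Thus $h(s)/\delta\le N+(1-\frac1{2q})s$ for all $s\ge3$, and~\eqref{eq:self} gives $w\le2q(N+3)$.
\end{proof}

\section*{Appendix D}

\begin{proof}[Proof of Theorem~\ref{thm:sg}]
By~\eqref{eq:step}, $R(T)\le\E\sum_n\sum_{x\in X_n}\ell(x)m(x)$. We bound $\ell m$ by Lemma~\ref{lem:sg} and sum by Lemma~\ref{lem:walk}.

\emph{Convex functions.} By~\eqref{eq:cvx} and $m\le T$,
\[
\ell m\le\Delta|g|m\le\Delta\big(3\gm+4\sigma\sqrt{TL(T)}\big).
\]
The factors $\Delta$ have expected sum at most $9/2$.

\emph{Strongly convex functions.} By~\eqref{eq:cvx} and~\eqref{eq:sc},
\[
\ell m\le6\gm\Delta+\frac{g^2}{2\alpha}(m-6)^+\le6\gm\Delta+\frac{8\sigma^2L(T)}\alpha .
\]
So the first $k=\lceil5\log T\rceil\le6\log T$ steps cost at most $27\gm+144\sigma^2\alpha^{-1}L(T)\log T$. For the later steps use $\ell m\le\gm T\Delta$. Since $(3/2)^5>e^2$, they cost at most $\frac92\gm T(\frac23)^k\le\frac92\gm/T\le\gm$.

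\emph{The non-differentiable case.} Queries at $x^*$ cost nothing. At any other $x\in(0,1)$ we have $m\le6+\frac25zL(m)$. If $m\le\kappa^2z^2$, then $L(m)\le\Lambda(z)$. Otherwise $zL(m)\le\kappa z\log m\le\sqrt m\log m\le m$, so $m\le10$. In both cases $\ell m\le\gm\Delta\,(10+\frac25z\Lambda(z))$, and we sum as in the convex case.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sg}]
If $T\le2M$, the claims follow from the trivial bounds $R(T)\le\gm T$ and, under strong convexity, $R(T)\le\gm^2T/(2\alpha)$. Otherwise $T>2M\ge18\log T$, which forces $T\ge79$ and $M>39$. The function $\Lambda(y)/y$ decreases for $y\ge1$, since $y\Lambda'(y)<1<\Lambda(y)$. Using also $\kappa>9$ and $T/\log T\ge\sqrt T$, we get
\[
M\Lambda(T/M)\ge9\log T\cdot\Lambda\Big(\frac T{9\log T}\Big)\ge9L(T)\log T .
\]
Theorem~\ref{thm:sg} now implies each claim term by term. For the term $28\gm$, note that~\eqref{eq:sc} gives $M\gm^2/\alpha+r_T\ge(5.5\log79+4)\gm\ge28\gm$.
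\end{proof}

\section*{Appendix E}

\begin{proof}[Proof of Theorem~\ref{thm:ht}]
We use~\eqref{eq:step} with Lemmas~\ref{lem:walk} and~\ref{lem:ht}. For convex functions, $\ell^qm\le\Delta D^q$, so H\"older's inequality gives
\[
R(T)\le T^{1/b}\Big(\E\sum_{t\le T}\ell(x_t)^q\Big)^{1/q}\le T^{1/b}(9/2)^{1/q}D .
\]
For strongly convex functions, $\ell^{q/2}m\le(D^2/(2\alpha))^{q/2}$. By H\"older's inequality, the first $k=\lfloor3\log T\rfloor$ steps cost at most $T^{1-2/q}(3k)^{2/q}D^2/(2\alpha)$, and $1-2/q=(2-b)/b$. Since $(3/2)^3>e$, the later steps cost at most $\frac92\gm T(\frac23)^k\le7\gm$. In the non-differentiable case, sum the bound $\ell m\le2q(N+3)\gm\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ht}]
The bounds are smallest at $p=1$, where the first two read
\[
\frac T{\sqrt y}\big(B_0\sqrt{8\Lambda_b(y)}+8\gm\big)+r_T,\qquad\frac{4T}{\alpha y}\big(B_0^2\Lambda_b(y)+\gm^2\big)+r_T .
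\]
For $y\le1$ they exceed the trivial bounds. If $y>1$, then $T>9\log T$, so $T>30$ and $r_T\ge7\gm$. Both expressions decrease in $y\ge1$, so we may take $\gamma=1$. Then $\kappa_by\ge(T/\log T)^{2/q}\ge T^{1/q}$, whence $\Lambda_b(y)\ge\log(\frac{3\kappa}b\log T)\ge\bar L(T)$. Theorem~\ref{thm:ht} now gives both claims.

The third claim follows from Theorem~\ref{thm:ht} if $\log T\ge q$. Otherwise $T<e^q\le N$, and it follows from $R(T)\le\gm T$.
\end{proof}

\end{document}
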